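\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hD}{\widehat{D}^+}

\title{A Short Proof for Risk-Averse Pareto Set Identification\\ with Fixed Budget and Fixed Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RAMGapE, a bandit algorithm of Nonaga, Tabata, Mizuno and Komatsuzaki, searches for the arms that are Pareto optimal in mean and mean-variance risk. We give a short proof of its guarantees from two elementary lemmas and Hoeffding's inequality. The fixed-confidence theorem is obtained in full, with an explicit sample bound that holds on every run. The fixed-budget error bound is obtained for a range of the exploration parameter four times as large, provided the output is taken at a round that passes the algorithm's own stopping test. Such a round always occurs within the budget. This proviso cannot be dropped: a three-arm example shows that the published fixed-budget statement is false for the empirical Pareto set of the last round.
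\end{abstract}

\noindent\textbf{Keywords:} Pure exploration; Mean-variance bandits; Pareto set identification

\section{Introduction}

In best arm identification, a learner samples unknown distributions and is judged by its final recommendation. Either the number of samples is prescribed (fixed budget) or the error probability is (fixed confidence). The UGapE algorithm of \citet{gabillon} handles both settings with one sampling rule. Like LUCB \citep{lucb}, it selects a critical pair of arms from confidence bounds. It then pulls the less certain of the two.

With several objectives, the target becomes the Pareto set. \citet{auer} introduced the gaps that govern this problem. \citet{kone23} analyzed a sampling rule of UGapE type under fixed confidence, and \citet{kone24} treated fixed budgets. Their bounds depend on the instance and concern algorithms other than the one studied here.

\citet{nonaga} took the two objectives to be the mean and the mean-variance risk of \citet{sani}, and proposed RAMGapE. Their main results are a fixed-budget error bound and a fixed-confidence guarantee (Theorems 2 and 3 of the arXiv version). Their analysis, the only one of this algorithm that we know, first compares the regret with the algorithm's index through a nested case distinction. It then studies the last pull of each arm, once per setting, and proves accuracy and termination in further theorems. This note makes three contributions.

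\begin{enumerate}
\item \emph{One argument for accuracy and regret.} Both branches of the index measure how far a confidence interval reaches past zero. Accuracy can be read off from this, and the regret bound follows from accuracy in a few lines.
\item \emph{One deterministic count for both settings.} If the confidence radius after $q$ samples is below $\epsilon/2$, no arm gets more than $q$ samples before the stopping test is passed. Each theorem then needs the radius at a single value of $q$. The count involves no gaps, no good event and no last-pull times.
\item \emph{A necessary correction.} The fixed-budget bound holds at every round that passes the test, but it can fail at the last round. We therefore do not prove that version of the published statement. We disprove it.
\end{enumerate}

The ingredients of the upper bounds have precedents. Bounding the index by twice the radius of the pulled arm is an idea of \citet{gabillon}, also used by \citet{kone23}. \citet[Appendix B.4]{nonaga} use a qualitative form of our count to show that the algorithm terminates; we observe that it also replaces both of their quantitative arguments. Our treatment of the two moments and the standard dyadic union bound follow that appendix too. The gap inequality in Lemma~\ref{lem:correct} is contained in \citet[Lemma 1]{kone24}. All these facts are proved below.

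\section{Problem Setting}

There are $K\ge2$ independent arms. Arm $i\in[K]$ yields i.i.d.\ rewards $X_i(1),X_i(2),\ldots$ in $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. For a fixed $\rho\ge0$, its risk is
\[
\xi_i=\frac{\sigma_i^2-\rho\mu_i}{3+\rho}.
\]
Put $M(i,j)=\max(\mu_i-\mu_j,\ \xi_j-\xi_i)$. Arm $j$ \emph{dominates} arm $i$, written $j\succ i$, if $M(i,j)<0$. The Pareto set $D^+$ consists of the undominated arms. Since $\succ$ is a strict partial order on a finite set, every other arm is dominated by a member of $D^+$. With $\min\emptyset=\infty$ and $x^+=\max(x,0)$, the gaps are
\begin{equation}\label{eq:gap}
\Delta_i=
\begin{cases}
\displaystyle\min\Big\{\min_{j\in D^+\setminus\{i\}}\min\big(M(i,j),M(j,i)\big),\ \min_{j\notin D^+}\big(M(j,i)^++\Delta_j\big)\Big\}, & i\in D^+,\\[2ex]
\displaystyle\max_{j\in D^+,\ j\succ i}\big(-M(i,j)\big), & i\notin D^+.
\end{cases}
\end{equation}
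The \emph{simple regret} $r_S$ of $S\subseteq[K]$ is the largest $\Delta_i$ with $i$ in the symmetric difference of $S$ and $D^+$. It is $0$ if $S=D^+$.

For $\epsilon>0$, we call $S$ an \emph{$\epsilon$-Pareto set} if
\begin{align}
&M(i,j)>-\epsilon &&\text{for every } i\in S \text{ and every } j\ne i,\label{eq:P1}\\
&M(i,j)<\epsilon &&\text{for every } i\notin S \text{ and some } j\in S.\label{eq:P2}
\end{align}
These conditions imply the two that \citet[Appendix B.4.1]{nonaga} verify under this name.\footnote{Section 2 of that paper prints the second condition with the opposite sign, as $M(i,j)\le-\epsilon$ for some $j$. We follow its appendix, since the printed condition cannot be intended. For $\rho>0$ and two constant arms with values $0$ and $\epsilon/2$, the empirical Pareto set violates it at every round. The regret statements do not involve this definition.}

Throughout, round $t$ means the state after $t$ pulls, and $T_i(t)$ is the number of samples of arm $i$ at that point. Replacing each reward distribution by the empirical distribution of its samples defines $\hat\mu_i(t)$, $\hat\xi_i(t)$, $M_t$, $\succ_t$ and $\hD_t$.

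\section{The RAMGapE Algorithm}

Arm $i$ has confidence radius $\beta_i(t)=b(T_i(t))$. The fixed-budget version has a parameter $a>0$, and the fixed-confidence version has a parameter $\delta\in(0,1)$:
\[
\text{RAMGapEb: } b(s)=\sqrt{\frac as},
\qquad
\text{RAMGapEc: } b(s)=\sqrt{\frac4s\ln\frac{8K(\log_2s)^2}{\delta}}.
\]
Define
\begin{equation}\label{eq:index}
W_t(i,j)=\beta_i(t)+\beta_j(t)-|M_t(i,j)|,
\qquad
V_i(t)=
\begin{cases}
\displaystyle\max_{j\ne i}W_t(i,j), & i\in\hD_t,\\[1.5ex]
\displaystyle\min_{j\in\hD_t,\ j\succ_t i}W_t(i,j), & i\notin\hD_t.
\end{cases}
\end{equation}
This is exactly the index of \citet{nonaga}. Expanding their upper and lower confidence bounds gives $\beta_i+\beta_j-M_t(i,j)$ in the first branch, where $M_t(i,j)\ge0$. It gives $\beta_i+\beta_j+M_t(i,j)$ in the second, where $M_t(i,j)<0$.

The algorithm starts with two sweeps through the arms. (The original pseudo-code makes a third sweep, and our proofs allow either choice.) Afterwards, let $m_t$ attain $V(t)=\max_iV_i(t)$, and let $p_t$ be an arm $j$ attaining the extremum that defines $V_{m_t}(t)$. The next pull goes to whichever of $m_t,p_t$ has the larger radius. Ties are broken by any fixed rule. By construction,
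\begin{equation}\label{eq:width}
V(t)=W_t(m_t,p_t)\le2\max\big(\beta_{m_t}(t),\beta_{p_t}(t)\big).
\end{equation}

Call a round $t\ge2K$ \emph{certified} if $V(t)<\epsilon$, and let $\widetilde n$ be the first certified round. RAMGapEc stops there and returns $\hD_{\widetilde n}$. RAMGapEb has a budget of $n$ pulls, and its output is discussed next.

\subsection*{Theoretical Guarantees}

Both theorems are proved in Appendix~\ref{app:analysis}.

\begin{theorem}[Fixed budget]\label{thm:fb}
Run RAMGapEb with $0<a\le\frac{n-2K}{4K}\epsilon^2$. On every run, some round $t\le n$ is certified. If $t^*\le n$ is any certified round, possibly chosen from the data, then
\[
\Prob\big[r_{\hD_{t^*}}\ge\epsilon\big]\le4Kn\exp(-2a).
\]
The bound is smallest at the largest admissible $a$.
\end{theorem}

The published range is $a\le\frac{n-2K}{16K}\epsilon^2$. Algorithm 2 of \citet{nonaga} lists two exit tests, exhaustion of the budget and $V(t)<\epsilon$. If both are active, it outputs at $t^*=\widetilde n$, and Theorem~\ref{thm:fb} contains the published bound. One may also spend the whole budget and let $t^*$ minimize $V(t)$ over $2K\le t\le n$, which is the output rule of UGapE. The text of \citet{nonaga}, however, disables the second test and returns $\hD_n$. Section~\ref{sec:example} shows that the bound is then false.

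\begin{theorem}[Fixed confidence]\label{thm:fc}
Let $0<\epsilon\le1$. On every run, RAMGapEc stops after
\[
\widetilde n\le\frac{49K}{\epsilon^2}\ln\frac{8K\log_2^2(2/\epsilon)}{\delta}
\]
pulls. With probability at least $1-\delta$, its output is an $\epsilon$-Pareto set and $r_{\hD_{\widetilde n}}<\epsilon$.
\end{theorem}

For $\epsilon\le1/2$, the logarithm is at most $6\ln(K\log_2^2(1/\epsilon)/\delta)$. This gives the published bound $2K+\mathcal O\big(K\epsilon^{-2}\log(K\log_2^2(1/\epsilon)/\delta)\big)$. For $\epsilon>1$, the algorithm stops no later than for $\epsilon=1$, and the proof of correctness is unchanged.

\section{A Three-Arm Example}\label{sec:example}

The fixed-budget proof of \citet[Appendix B.2]{nonaga} assumes that the regret exceeds $\epsilon$ at round $n$, and then uses this inequality at the last pull of every arm. But the regret can increase with time, and the step cannot be repaired.

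\begin{theorem}[Failure at the last round]\label{thm:counter}
There are an instance with $K=3$ and $\rho=0$, and constants $\epsilon,c,C>0$, with the following property. For every positive integer $a$, there is a budget $n\le Ca$ such that $a\le\frac{n-2K}{16K}\epsilon^2$ and RAMGapEb, run for all $n$ pulls, satisfies
\[
\Prob\big[r_{\hD_n}>\epsilon\big]\ge c\,a^{-3}e^{-a}.
\]
For large $a$, this exceeds $4Kn\exp(-2a)$.
\end{theorem}

The sampling rule does not involve $\epsilon$. Decreasing $\epsilon$ therefore gives a counterexample at the recommended value $a=\frac{n-2K}{16K}\epsilon^2$ as well.

In the example, arm 3 narrowly dominates arm 1, but mildly unlucky samples hide this. Arm 2 has the same mean as arm 1 and appears to dominate it for a long time. The algorithm keeps comparing arms 1 and 2 and neglects arm 3. When the empirical mean of arm 1 catches up, arm 1 enters the empirical Pareto set, and the budget may end at that moment. The proof is in Appendix~\ref{app:counter}. Theorems~\ref{thm:fb} and~\ref{thm:fc} do not depend on it.

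\section{Conclusion}

The guarantees of RAMGapE rest on two facts: a certified round is correct when the confidence intervals are valid, and a certified round arrives within a deterministic number of pulls. Under a fixed budget, the algorithm should store the empirical Pareto set of such a round and return it. Our counterexample for the last round is asymptotic and has large constants, so it does not contradict the experiments of \citet{nonaga}.

\appendix

\section{Theoretical Analysis}\label{app:analysis}

Consider the $2K$ centered random walks
\[
Z(s)=\sum_{l=1}^s\big(X_i(l)^d-\mathbb E[X_i(l)^d]\big),\qquad i\in[K],\ d\in\{1,2\}.
\]
The only outside result needed here is Hoeffding's inequality in maximal form \citep[Theorem 1 and (2.17)]{hoeffding}. For centered partial sums of independent $[0,1]$-valued variables, it states that
\begin{equation}\label{eq:hoeffding}
\Prob\Big[\max_{s\le N}|Z(s)|\ge x\Big]\le2\exp(-2x^2/N)\qquad(x>0).
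\end{equation}
Let $\cE$ be the event that $|Z(s)|<s\,b(s)$ for all $2K$ walks and all $s\ge2$. In the fixed-budget setting, we restrict to $s\le n$ and to rounds $t\le n$.

\subsection{Two Lemmas on Certified Rounds}

\begin{lemma}\label{lem:correct}
On $\cE$, at every certified round $t$, the set $S=\hD_t$ is an $\epsilon$-Pareto set and $r_S<\epsilon$.
\end{lemma}

\begin{proof}
On $\cE$, both empirical moments of arm $i$ have error at most $\beta_i(t)$, and the squared mean has error at most $2\beta_i(t)$. So the risk has error at most $(1+2+\rho)\beta_i(t)/(3+\rho)=\beta_i(t)$. Hence
\[
|M(i,j)-M_t(i,j)|\le\beta_i(t)+\beta_j(t).
\]
It follows that $M(i,j)\ge-W_t(i,j)$ when $M_t(i,j)\ge0$, and that $M(i,j)\le W_t(i,j)$ when $M_t(i,j)<0$. Since every $V_i(t)$ is below $\epsilon$, the two branches of \eqref{eq:index} give \eqref{eq:P1} and \eqref{eq:P2}.

For $i\in S\setminus D^+$, condition \eqref{eq:P1} gives $\Delta_i<\epsilon$. For $i\in D^+\setminus S$, condition \eqref{eq:P2} gives an arm $j\ne i$ with $M(i,j)<\epsilon$. If some $h\in D^+\setminus\{i\}$ equals or dominates $j$, then $\Delta_i\le M(i,h)\le M(i,j)<\epsilon$. Otherwise $j\notin D^+$, and $i$ is its only dominator in $D^+$. Then $M(j,i)^+=0$, so \eqref{eq:gap} gives $\Delta_i\le\Delta_j=-M(j,i)\le M(i,j)<\epsilon$.
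\end{proof}

\begin{lemma}\label{lem:count}
If $q\ge2$ is an integer with $2b(q)<\epsilon$, then $\widetilde n\le Kq$ on every run.
\end{lemma}

\begin{proof}
If $q=2$, round $2K$ is certified by \eqref{eq:width}. If $q\ge3$, the initial sweeps leave every arm with at most $q$ samples. From then until round $\widetilde n$, the arm chosen has radius at least $V(t)/2\ge\epsilon/2$ by \eqref{eq:width}. So an arm with exactly $q$ samples is never chosen, and no count passes $q$.
\end{proof}

\subsection{The Fixed-Budget Setting}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
The hypothesis forces $n>2K$. Take $q=\lfloor n/K\rfloor\ge2$. Then $q>(n-2K)/K\ge4a/\epsilon^2$, so Lemma~\ref{lem:count} gives $\widetilde n\le Kq\le n$. Apply \eqref{eq:hoeffding} with $N=s$ and $x=\sqrt{as}$, and sum over the $2K$ walks and over $s\le n$. This gives $\Prob[\cE^c]\le4Kn\,e^{-2a}$, and Lemma~\ref{lem:correct} completes the proof.
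\end{proof}

\subsection{The Fixed-Confidence Setting}

\begin{proof}[Proof of Theorem~\ref{thm:fc}]
Put $\lambda=\log_2(2/\epsilon)\ge1$ and $L=\ln(8K\lambda^2/\delta)\ge\ln16$. Take $q=\lfloor49L/\epsilon^2\rfloor$, so that $48L/\epsilon^2<q\le16L(2/\epsilon)^2$. Then
\[
\log_2q\le4+\log_2L+2\lambda\le(6+L)\lambda\le e^L\lambda,
\qquad\text{so}\qquad
b(q)^2\le\frac{4(L+2L)}q<\frac{\epsilon^2}4.
\]
Lemma~\ref{lem:count} gives $\widetilde n\le49KL/\epsilon^2$.

For $k\ge1$, put $L_k=\ln(8Kk^2/\delta)$. If $2^k\le s<2^{k+1}$, then $s\,b(s)\ge\sqrt{2^kL_k}$. Applying \eqref{eq:hoeffding} with $N=2^{k+1}$ and $x=\sqrt{2^kL_k}$ gives
\[
\Prob[\cE^c]\le2K\sum_{k\ge1}2e^{-L_k}=\frac\delta2\sum_{k\ge1}\frac1{k^2}<\delta.
\]
Lemma~\ref{lem:correct} completes the proof.
\end{proof}

\section{Analysis of the Three-Arm Example}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Put $\gamma=1/30000$, $C_0=4/\gamma^2$ and $u_\pm=\frac15\exp\big(\pm\frac1{2C_0}\big)$. Let $Y_1,Y_2,\ldots$ be i.i.d.\ Bernoulli$(u_-)$. With $\rho=0$, the risk is one third of the variance. The arms are
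\[
\begin{array}{c|c|c|c}
i & X_i(s) & \mu_i & \xi_i\\ \hline
1 & \text{uniform on }\{0,2/5\} & 1/5 & 1/75\\
2 & 1/5 & 1/5 & 0\\
3 & (1+Y_s)/2 & (1+u_-)/2 & u_-(1-u_-)/12
\end{array}
\]
Since $u_-<1/5$, we have $\xi_3<1/75$. Thus $3\succ1$, $D^+=\{2,3\}$ and $\Delta_1>0$. Set $\epsilon=\Delta_1/2$, and fix an integer $C_1\ge\max(C_0,48/\epsilon^2)$. Given $a$, put $q=C_0a$ and $\ell=C_1a$, so that $2b(q)=\gamma$ and $q\le\ell$. For fixed $a$, the sampling rule does not depend on the budget, so we let it run forever.

\medskip\noindent\textbf{Step 1: two events.}
Let $A$ be the event that the running mean of arm 1 is below $1/5$ after each of its first $2\ell-1$ samples and equals $1/5$ after $2\ell$ samples. Such paths are counted by a Catalan number, so
\[
\Prob[A]=\frac1\ell\binom{2\ell-2}{\ell-1}4^{-\ell}\ge\frac1{4\ell(2\ell-1)}\ge\frac1{8\ell^2}.
\]

Write $S_s=Y_1+\dots+Y_s$, and let $B$ be the event that $S_s/s\in[1/5,4/5]$ for $2\le s\le q$. Suppose first that the Bernoulli parameter is $u_+\in(1/5,4/5)$. By the strong law of large numbers, there is an integer $h\ge1$ such that, with positive probability,
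\[
s/5-h\le S_s\le4s/5+h\qquad\text{for all }s\ge0.
\]
Prefix such a sequence with $2h$ copies of the word $01$. Within the prefix, the running means from the second on lie in $[1/3,1/2]$. At length $4h+s$, the sum lies in $[h+s/5,\ 3h+4s/5]$, so the running mean lies in $[1/5,4/5]$. Under $u_+$, the probability of $B$ is therefore at least a constant $c_0>0$ independent of $a$.

Changing the parameter to $u_-$ multiplies the probability of each word of length $q$ by at least $(u_-/u_+)^q=e^{-a}$. Since $A$ and $B$ are independent,
\begin{equation}\label{eq:AB}
\Prob[A\cap B]\ge\frac{c_0e^{-a}}{8\ell^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: on $A\cap B$, arm 3 has at most $q$ samples as long as $T_1(t)<2\ell$.}
Suppose instead that arm 3 is chosen at a round $t$ with $T_3(t)=q$ and $T_1(t)<2\ell$. We drop the argument $t$ from the estimates. On $A\cap B$,
\[
x:=\tfrac15-\hat\mu_1>0,\qquad
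\hat\mu_3\ge\tfrac12,\qquad
0=\hat\xi_2\le\hat\xi_1=\tfrac1{75}-\tfrac{x^2}3<\tfrac1{75}\le\hat\xi_3.
\]
So arm 3 empirically dominates no arm, and only arm 2 can empirically dominate arm 1. In either branch of \eqref{eq:index}, this gives $V_1(t)\ge W_t(1,2)$. Considering $x\le1/100$ and $x>1/100$ separately, we find
\[
|M_t(1,2)|=\min\big(x,\ \tfrac1{75}-\tfrac{x^2}3\big)\le\tfrac1{75}-\gamma.
\]
Hence $V(t)\ge W_t(1,2)>\gamma-1/75$.

On the other hand, arm 3 is one of $m_t,p_t$. If $m_t=3$, the means give $M_t(m_t,p_t)\ge3/10$. If $p_t=3$, then $m_t\in\hD_t$, because arm 3 empirically dominates no arm. This forces $\hat\xi_{m_t}=0$, since otherwise $m_t=1$ and $2\succ_t1$. The risks then give $M_t(m_t,p_t)\ge1/75$. In both cases, as arm 3 has the larger radius of the pair,
\[
V(t)=W_t(m_t,p_t)\le2b(q)-\tfrac1{75}=\gamma-\tfrac1{75}.
\]
This is a contradiction.

\medskip\noindent\textbf{Step 3: choice of the budget.}
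We continue on $A\cap B$. After the initial sweeps, arm 2 is chosen only when it has no more samples than the other member of the pair. While $T_1(t)<2\ell$, Step 2 therefore gives $T_2(t)\le2\ell$ as well as $T_3(t)\le q\le\ell$. So arm 1 receives its $2\ell$-th sample at some round $\tau$ with $2\ell<\tau\le5\ell$. At that round, $\hat\mu_1=\hat\mu_2$ and $\hat\xi_1=1/75\le\hat\xi_3$. Thus $1\in\hD_\tau$, and $r_{\hD_\tau}\ge\Delta_1>\epsilon$.

There are $3\ell$ possible values of $\tau$. By \eqref{eq:AB}, some deterministic $n$ with $2\ell<n\le5\ell$ satisfies
\[
\Prob\big[r_{\hD_n}>\epsilon\big]\ge\frac{c_0e^{-a}}{24\ell^3}.
\]
Finally, $n-6\ge\ell\ge48a/\epsilon^2$, which is the required condition on $a$ for $K=3$. The theorem follows with $C=5C_1$ and $c=c_0/(24C_1^3)$.
\end{proof}

\end{document}
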